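# The topology of stable uniqueness in linear optimization under left-hand side perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear optimization problems in $n\ge2$ variables whose constraints depend continuously on an index in a compact Hausdorff space. The cost and the right-hand side $b$ are fixed and nonzero, and the left-hand side varies. Let $m$ be the least cardinality of a nonempty set among $\{b>0\}$ and $\{b<0\}$. For $\max b\ne0$ we prove that the inclusion of the problems with a stably unique solution into the stably solvable problems is $(m-n)$-connected. For an infinite index set, this inclusion is a homotopy equivalence if and only if $m$ is infinite. Both sets then have the homotopy type of $\mathbb S^{n-1}$ if $b$ changes sign, and are contractible otherwise. For finitely many constraints, $b$ of one strict sign and $m>n\ge3$, the bound $m-n$ is exact. When $\max b=0$, stable uniqueness need not imply continuity of the solution. In that case, for infinite $m$, we determine the homotopy type of the region where both properties hold.

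**Mathematics Subject Classification:** *Primary*: 90C31, 90C34; *Secondary*: 90C05, 55P15.

**Key words:** Stability, linear optimization, semi-infinite optimization, uniqueness, homotopy type.

## 1 Introduction

Fix $n\ge2$, a compact Hausdorff space $T$, a vector $c\in\mathbb R^n\setminus\{0\}$, and a function $b\in\mathcal C(T,\mathbb R)$ that is not identically zero. Each element $a$ of the Banach space $\Theta=\mathcal C(T,\mathbb R^n)$ defines a problem

$$P(a):\qquad \inf\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T.$$

Following Daniilidis, Goberna, López and Lucchetti [5], we write $\mathcal F(a)$ and $\mathcal S(a)$ for its feasible and optimal sets, and $\mathcal U_{\mathcal S}$ for the set of parameters with exactly one solution. Three open subsets of $\Theta$ concern us:

1. $\operatorname{int}\operatorname{dom}\mathcal S$, the stably solvable problems;
2. $\operatorname{int}\mathcal U_{\mathcal S}$, the problems with a stably unique solution;
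3. $\mathcal R$, the parameters having a neighborhood on which $\mathcal S$ is single-valued and continuous.

Stability theory asks whether a given parameter belongs to such a set. We ask about the shape of the sets themselves. Can two problems with stably unique solutions be joined through problems of the same kind? Can a whole family of stably solvable problems be deformed until its solution is unique and continuous? Genericity does not answer these questions, because uniqueness fails in codimension one.

**Example 1.1 (a persistent jump).** For $\theta\in[-1,1]$, minimize $x_2$ subject to

$$\theta x_1+x_2\ge-1,\qquad x_1\ge-1,\qquad -x_1\ge-1.$$

All these problems are stably solvable, and the solution jumps across a segment at $\theta=0$. Every nearby continuous family also has a member whose first coefficient vector is a positive multiple of $c=(0,1)$, and whose optimal set is a segment. Nevertheless, Corollary 4.5 shows that a deformation with fixed endpoints removes the jump.

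The answers depend on the signs of $b$. Let $T_+$, $T_-$ and $T_0$ be the sets where $b$ is positive, negative and zero, and put

$$m=\min\{|E|:\ E\in\{T_+,T_-\},\ E\neq\emptyset\}\in\mathbb N\cup\{\infty\}.$$

Thus $m=\infty$ whenever $T$ has no isolated points. For $\max b\neq0$ we prove the following.

- The inclusion $\operatorname{int}\mathcal U_{\mathcal S}\subset\operatorname{int}\operatorname{dom}\mathcal S$ is $(m-n)$-connected (Theorem 4.4). Hence non-uniqueness can be removed, by a deformation that need not be small, from every family of stably solvable problems over a finite complex of dimension at most $m-n$.
- For infinite $T$, the inclusion is a homotopy equivalence exactly when $m=\infty$. Then $\operatorname{int}\mathcal U_{\mathcal S}\simeq\mathbb S^{n-1}$ if $b$ changes sign, and $\operatorname{int}\mathcal U_{\mathcal S}$ is contractible otherwise (Corollary 4.6 and Theorem 5.1).
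- For $n\le|T|<\infty$ and $b$ of one strict sign, $\operatorname{int}\mathcal U_{\mathcal S}$ is $(m-n-1)$-connected but not $(m-n)$-connected. If $m>n\ge3$, the inclusion is not $(m-n+1)$-connected (Theorem 5.3).

For $\max b=0$ and $m=\infty$ we compute the homotopy type of $\mathcal R$, which depends on the number of zeros of $b$.

The closest precedents are local or generic. The interior of $\operatorname{dom}\mathcal S$ is described in [5]. Nürnberger [14] characterized stable strong uniqueness under perturbations of all the data (see also [11]), and [4, Theorem 16] treats perturbations of $(b,c)$. Our Proposition 2.3 adapts his condition to the present model. Generic uniqueness under matrix perturbations is studied in [12], and the jumps of generic one-parameter families in [9]. A related chamber structure on spaces of vector configurations appears in [3]. We know of no earlier result on the homotopy type of the set of problems with a stably unique solution, in either the finite or the semi-infinite case.

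Section 2 characterizes the sets above and collects the tools. Section 3 treats stable solvability, and Section 4 stable uniqueness. Section 5 gives the obstructions and the exactness results. Section 6 compares our model with the one in which $b$ also varies.

## 2 Regular active sets

For $a\in\Theta$ and $Z\subset T$ write $a[Z]=\{a_t:t\in Z\}$ and $M(a)=\operatorname{cone}a[T]$. The zero set of a function $s$ is $Z(s)$. The orthogonal projection onto $c^\perp$ is $\operatorname{pr}$, and $\hat x=x/\|x\|^2$ for $x\neq0$. A *Slater point* of $a$ satisfies all constraints strictly, and SC means that one exists. We use the following known facts.

**(F1)** Let $x\in\mathcal F(a)$ have active set $Z=\{t:a_t'x=b_t\}$. Then SC holds if and only if $0\notin\operatorname{conv}a[Z]$. The condition $c\in\operatorname{cone}a[Z]$ implies that $x$ is optimal, and under SC it is also necessary [8, Chapter 7].

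**(F2)** By separation, $c\in\operatorname{int}\operatorname{cone}a[Z]$ if and only if no $u\ne0$ satisfies $c'u\le0$ and $a_t'u\ge0$ for all $t\in Z$. This condition is open in $a$, and it then holds for a finite subset of $Z$. For finite $Z$ it gives $c=\sum_{t\in Z}\lambda_ta_t$ with all $\lambda_t>0$, and locally $\lambda$ can be chosen continuous in $a$.

**(F3)** $\operatorname{int}\operatorname{dom}\mathcal S=\{a\in\operatorname{int}\operatorname{dom}\mathcal F:c\in\operatorname{int}M(a)\}$. Moreover SC implies $a\in\operatorname{int}\operatorname{dom}\mathcal F$, and the converse holds if $\max b>0$ [5, Propositions 2.5, 2.9(i) and 2.10].

**(F4)** If $a$ satisfies SC and $c\in\operatorname{int}M(a)$, then $\mathcal S$ is upper semicontinuous at $a$ [6, Theorems 3.2 and 3.3].

**Definition 2.1.** A closed set $Z\subset T$ is *regular* for $a$ if

- **(R1)** $0\notin\operatorname{conv}a[Z]$;
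- **(R2)** $c\notin\operatorname{cone}a[J]$ whenever $J\subset Z$ and $|J|\le n-1$;
- **(R3)** $c\in\operatorname{cone}a[Z]$.

For an active set this is Nürnberger's condition. By Carathéodory's theorem, regularity implies that $c$ is a strictly positive combination of $n$ independent vectors of $a[Z]$. In particular $c\in\operatorname{int}\operatorname{cone}a[Z]$. A closed set lying between two regular sets is regular.

**Lemma 2.2 (Persistence).** *Let $K$ be a compact metric space, $g:K\to\Theta$ continuous, and $Z\subset K\times T$ closed, with sections $Z_\xi$. Consider one of the three properties "(R1)", "(R1) and (R2)" and "regular". Suppose each $Z_\xi$ has it for $g(\xi)$. Then there are $\delta>0$ and a closed neighborhood $Z^*$ of $Z$ such that every closed set between $Z_\xi$ and $Z^*_\xi$ has it for every $a$ with $\|a-g(\xi)\|_\infty\le\delta$.*

**Proof.** Under (R1), the continuous function

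$$(\xi,t_0,\dots,t_n)\mapsto d\big(0,\operatorname{conv}\{g_{t_0}(\xi),\dots,g_{t_n}(\xi)\}\big)$$

is positive on the compact set where all $(\xi,t_i)\in Z$. By compactness it exceeds some $\delta>0$ on the corresponding set for a closed neighborhood $Z^*$. This proves the first case. For the second, use also the distance from $\mathbb R_+c$ to the convex hull of $n-1$ of the vectors.

For the third, choose a finite $J\subset Z_\xi$ satisfying (R3), and move along the segment from $g(\xi)$ to $a$. The part of the segment on which $J$ satisfies (R3) is closed by (R1) and open by (R2) and (F2). Hence it is the whole segment. $\square$

We identify a singleton $\mathcal S(a)$ with its element, and define

$$X=\begin{cases}\{x:c'x>0\}&\text{if }T_-=\emptyset,\\ \{x:c'x<0\}&\text{if }T_+=\emptyset,\\ \mathbb R^n\setminus\{0\}&\text{otherwise,}\end{cases}$$

$$\mathcal R_*=\{a\in\mathcal R:\mathcal S(a)\ne0\},\qquad \mathcal R_0=\mathcal R\setminus\mathcal R_*,$$

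$$\mathcal B_*=\{a:\ c\in\operatorname{int}M(a)\text{ and }a\text{ has a Slater point in }X\}.$$

**Proposition 2.3 (Characterization of $\mathcal R$).**

*(A) We have $a\in\mathcal R_*$ with $\mathcal S(a)=x$ if and only if $x$ is a nonzero feasible point with regular active set. In this case $x\in X$ and $a\in\mathcal B_*$.*

*(B) If $\max b\ne0$, then $\mathcal R_*=\mathcal R=\operatorname{int}\mathcal U_{\mathcal S}$ and $\mathcal B_*=\operatorname{int}\operatorname{dom}\mathcal S$.*

*(C) If $\max b=0$, then $\mathcal R_0=\{a:c\in\operatorname{int}\operatorname{cone}a[T_0]\}$. In particular both $\mathcal R_*$ and $\mathcal R_0$ are open.*

**Proof.** (A) A feasible point $x$ with regular active set is the unique solution, by (F2). By (F1), (F3) and (F4), nearby problems satisfy SC and have solutions, all close to $x$. The active sets of these solutions lie in a prescribed neighborhood of the active set of $x$. They therefore satisfy (R1) and (R2) by Lemma 2.2, and (R3) by (F1). Thus $\mathcal S$ is single-valued near $a$, and continuous there by (F4).

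Conversely, let $a\in\mathcal R_*$ have solution $x$ with active set $Z$. We first use the perturbation of [5, Lemma 3.1]. If (R1) failed, a convex combination of the pairs $(a_t,b_t)$, $t\in Z$, would vanish. Every point $y$ feasible for $(a_t-\varepsilon x)_t$, $\varepsilon>0$, would then satisfy $x'y\le0$, contradicting the continuity of $\mathcal S$. So SC holds, and with it (R3).

Suppose $c\in\operatorname{cone}a[J]$ with $J\subset Z$ and $|J|<n$. Take $u\ne0$ orthogonal to $a[J]$, and set

$$a^\delta_t=a_t+2\delta|a_t'u|\,\hat x .\tag{1}$$

For small $\delta>0$ we have $\hat x'(x+\delta u)\ge\frac12$, so both $x$ and $x+\delta u$ are feasible for $a^\delta$. The constraints in $J$ are unchanged and active at both points. Hence both points are optimal, a contradiction. So $Z$ is regular.

Write $c=\sum_{t\in J}\lambda_ta_t$, with $\lambda_t>0$ and $a[J]$ a basis of active vectors. Then $c'x=\sum_{t\in J}\lambda_tb_t$, and $b$ does not vanish identically on $J$ because $x\ne0$. Hence $x\in X$. Slater points accumulate at $x$, so $a\in\mathcal B_*$.

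(B) Every $a\in\operatorname{int}\operatorname{dom}\mathcal S$ satisfies SC, either by (F3) or because $0$ is a Slater point. The origin is infeasible or interior to $\mathcal F(a)$, so it is never optimal. The argument based on (1) uses only stable uniqueness, and therefore gives $\operatorname{int}\mathcal U_{\mathcal S}\subset\mathcal R_*$.

By (F3), it remains to find a Slater point in $X$ for each $a\in\operatorname{int}\operatorname{dom}\mathcal S$. If $\max b<0$, take $-\delta c$ with small $\delta>0$. If $b$ changes sign, every Slater point is nonzero. If $b\ge0$, every Slater point $y$ has $c'y>0$, since $c\in M(a)$.

(C) The origin is feasible with active set $T_0$, so "$\supset$" follows from (F2). Suppose $a\in\mathcal R_0$ and that a unit vector $u$ satisfies $c'u\le0$ and $a_t'u\ge0$ on $T_0$. For small $\varepsilon>0$, the parameter

$$\tilde a_t=a_t+\min\{\varepsilon,(-a_t'u)^+\}\,u$$

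belongs to $\mathcal R$ and equals $a$ on $T_0$. It satisfies $\tilde a_t'u\ge0$ on a neighborhood of $T_0$, so $\delta u\in\mathcal F(\tilde a)$ for small $\delta>0$. Hence its unique solution is not $0$, and $\tilde a$ satisfies SC by (A). Applying (F1) at the origin, we find that $a$ satisfies SC too, and then that $c\in\operatorname{cone}a[T_0]=\operatorname{cone}\tilde a[T_0]$. This makes $0$ optimal for $\tilde a$, a contradiction. $\square$

**Remark.** The equality $\mathcal R=\operatorname{int}\mathcal U_{\mathcal S}$ can fail when $\max b=0$, so [5, Corollary 4.12] needs a restriction on $b$. Minimize $-x_2$ subject to

$$x_1-\varepsilon x_2\ge0,\quad -x_1-\varepsilon x_2\ge0,\quad x_2\ge0,\quad x_1-x_2\ge-1 .$$

Every problem near the one with $\varepsilon=0$ has a nonempty bounded feasible set, and none of its coefficient vectors is a positive multiple of $c$. In the plane this implies uniqueness. Yet the solution is $(0,1)$ for $\varepsilon=0$ and $(0,0)$ for $\varepsilon>0$.

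We now fix the topological conventions. All maps and families are continuous. A space is *$(k-1)$-connected* if every map from $\mathbb S^{i-1}$ into it extends to the disc $\mathbb D^i$, for $0\le i\le k$. Here $\mathbb S^{-1}=\emptyset$. A map is *$k$-connected* if it is bijective on $\pi_i$ for $i<k$ and surjective on $\pi_k$, for all base points. Both conditions are void for $k<0$, and $k=\infty$ means every $k$. An $\infty$-connected map between open subsets of Banach spaces is a homotopy equivalence [15].

A map is a *Serre microfibration* if every homotopy of a disc in the base, with a prescribed initial lift, can be lifted for some positive time. We need the following extension of a lemma of Weiss.

**(F5)** A Serre microfibration with $(k-1)$-connected fibers is $k$-connected [7, Proposition 2.6].

For dimension and triangulation of semialgebraic sets we refer to [2].

**Lemma 2.4 (General position).** *Let $K$ be a compact semialgebraic set of dimension at most $k$. Let $Y_1,\dots,Y_r$ be semialgebraic subsets of a finite-dimensional affine space $A$. Every map $K\to A$ is a uniform limit of polynomial maps $f$ with $\dim f^{-1}(Y_j)\le k-\operatorname{codim}Y_j$ for all $j$. A negative bound means that the set is empty.*

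**Proof.** Approximate by a polynomial map $f$. The set $\{(\xi,e):f(\xi)+e\in Y_j\}$ has dimension at most $k+\dim Y_j$. So its fiber over a generic translation vector $e$ has dimension at most $k-\operatorname{codim}Y_j$. Take $e$ small and generic. $\square$

A change $(e_t)_{t\in I}$ of the coefficients on a finite set $I\subset T$ will always be extended to $T$ as $\sum_{t\in I}\varphi_te_t$. Here the $\varphi_t\in\mathcal C(T,[0,1])$ are fixed, with $\varphi_t(t)=1$ and $\varphi_t=0$ on $I\setminus\{t\}$. For $x\neq0$, changes with all $e_t\perp x$ preserve the affine space

$$H_x=\{g\in\Theta:\ g_t'x=b_t\ \text{for all }t\in T\}.$$

## 3 Topology of stable solvability

**Lemma 3.1 (Restoring full rank).** *Let $K$ be as in Lemma 2.4, and let $J\subset I\subset T$ be finite with $|J|\ge n+k$. Let $g:K\to\Theta$ and $\lambda:K\to(0,\infty)^J$ be such that $r=\sum_{t\in J}\lambda_tg_t$ never vanishes. Then $g$ is a uniform limit of maps $\tilde g$ such that, everywhere on $K$,*

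$$\operatorname{span}\tilde g[J]=\mathbb R^n,\qquad \sum_{t\in J}\lambda_t\tilde g_t=r,\qquad \tilde g_t=g_t\ \ (t\in I\setminus J).$$

*If $g(K)\subset H_x$ and $J\not\subset T_0$, we can also require $\tilde g(K)\subset H_x$.*

**Proof.** The non-spanning families have codimension $|J|-n+1>k$ in $(\mathbb R^n)^J$. The codimension is the same within the affine space given by $g_t'x=b_t$, $t\in J$. Indeed, in a suitable basis this condition fixes one nonzero column of a $|J|\times n$ matrix, and modulo that column one has an arbitrary $(|J|-1)\times(n-1)$ matrix.

By Lemma 2.4, approximate $g|_J$ by an everywhere spanning map $f$, within that affine space in the second case. Put $\tilde r=\sum_{t\in J}\lambda_tf_t$ and

$$Lu=u+\frac{\tilde r'u}{\|\tilde r\|^2}(r-\tilde r),\qquad \tilde g_t=Lf_t\quad(t\in J).$$

The linear map $L$ is close to the identity and sends $\tilde r$ to $r$. In the second case $(r-\tilde r)'x=0$, so $L$ preserves scalar products with $x$. $\square$

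The Slater points in $X$ of a parameter $a\in\mathcal B_*$ form a nonempty convex set, and each remains a Slater point for nearby parameters. A partition of unity therefore gives a continuous choice $\mathbf y:\mathcal B_*\to X$ of a Slater point.

**Proposition 3.2 (Connectivity of $\mathcal B_*$).** *The map $\mathbf y$ is $(|T|-n)$-connected.*

**Proof.** The pairs $(a,x)$, with $a\in\mathcal B_*$ and $x\in X$ a Slater point of $a$, form an open subset of $\Theta\times X$. It deformation retracts onto the graph of $\mathbf y$, and its projection to $X$ is a microfibration. By (F5), it suffices to show that the fibers

$$\mathcal B_x=\{a:\ c\in\operatorname{int}M(a),\ a_t'x>b_t\text{ for all }t\}$$

are $(|T|-n-1)$-connected.

Let $a:\mathbb S^{k-1}\to\mathcal B_x$ with $0\le k\le|T|-n$. By (F2), compactness and a partition of unity, there are a finite set $I$ and a map $\lambda:\mathbb S^{k-1}\to(0,\infty)^I$ with $\sum_{t\in I}\lambda_t(\theta)a_t(\theta)=c$. We may take $|I|\ge n+k$, with $I$ meeting $T_-$ if $T_-\neq\emptyset$. Since $x\in X$, there is $\mu\in(0,\infty)^I$ with $\beta:=\sum\mu_tb_t<c'x$. The parameter

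$$a^1_t=b_t\hat x+\frac{c-\beta\hat x}{\sum_{i\in I}\mu_i}$$

has $x$ as a Slater point and satisfies $\sum\mu_ta^1_t=c$.

By Tietze's theorem, choose $\omega:\mathbb S^{k-1}\times[0,1]\times T\to[0,1]$, equal to $0$ at $\tau=0$ and to $1$ at $\tau=1$, such that

$$\omega_t(\theta,\tau)=\frac{\tau\mu_t}{(1-\tau)\lambda_t(\theta)+\tau\mu_t}\tag{2}$$

for $t\in I$. Then $(1-\omega)a(\theta)+\omega a^1$ extends $a$ to $\mathbb D^k$, with value $a^1$ at the center. The point $x$ remains a Slater point, and the positive weights $(1-\tau)\lambda+\tau\mu$ represent $c$.

Lemma 3.1, with $J=I$, moves this extension into $\mathcal B_x$ by an arbitrarily small change. Since $\mathcal B_x$ is open, the new boundary map is homotopic to $a$ in $\mathcal B_x$. $\square$

Let $V_{n-1}(\mathbb R^{q-1})$ be the Stiefel manifold of orthonormal $(n-1)$-frames in $\mathbb R^{q-1}$. For $q=n$ it has two components. For $q>n$ it is $(q-n-1)$-connected, and $\pi_{q-n}\cong H_{q-n}$ is $\mathbb Z$ or $\mathbb Z/2$ [16, §25].

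**Proposition 3.3 (The finite case).** *Let $n\le|T|<\infty$ and let $b$ have one strict sign. Then $\operatorname{int}\operatorname{dom}\mathcal S$ deformation retracts onto*

$$\mathcal V=\Big\{(p_t+|b_t|c)_t:\ \operatorname{span}p[T]=c^\perp,\ \sum_tp_t=0\Big\}\simeq V_{n-1}(\mathbb R^{|T|-1}).$$

**Proof.** Write $a_t=p_t+h_tc$ with $p_t\in c^\perp$. By (F2), $c\in\operatorname{int}M(a)$ if and only if $c\in M(a)$ and $0$ is interior to $\operatorname{conv}p[T]$ in $c^\perp$.

Replacing $h$ by $(1-\tau)h+\tau|b|$ preserves both conditions. It also preserves SC. This is clear for $b<0$. For $b>0$, let $y$ be a Slater point of $a$, so that $c'y>0$. The new $t$-th vector has scalar product $(1-\tau)a_t'y+\tau b_tc'y>0$ with $(1-\tau)\operatorname{pr}y+(c'y)\hat c$. A large multiple of this point is therefore a Slater point.

Once $h=|b|$, replace $p_t$ by $p_t-\tau\bar p$, where $\bar p$ is the mean of the $p_t$. The origin remains interior to their convex hull, and we end in $\mathcal V$. Finally, $\mathcal V$ is homeomorphic to the space of injective linear maps $\mathbb R^{n-1}\to\mathbb R^{|T|-1}$. $\square$

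**Corollary 3.4 (Homotopy type of $\mathcal R_0$).** *Let $\max b=0$ and $z=|T_0|$. Then $\mathcal R_0$ is empty if $z<n$, homotopy equivalent to $V_{n-1}(\mathbb R^{z-1})$ if $n\le z<\infty$, and contractible if $z=\infty$.*

**Proof.** The restriction $\Theta\to\mathcal C(T_0,\mathbb R^n)$ is a bounded linear surjection. It has convex fibers and, by [1], a continuous section. By Proposition 2.3(C), $\mathcal R_0$ is thus homotopy equivalent to the set of stably solvable problems with index space $T_0$ and right-hand side $-1$. That set is empty if $z<n$. Otherwise apply Proposition 3.2 or 3.3. $\square$

## 4 Topology of stable uniqueness

Fix $x\ne0$. The parameters for which $x$ is feasible are uniquely written as

$$a=g+s\hat x,\qquad g\in H_x,\quad s\in\mathcal C(T,\mathbb R_+).\tag{3}$$

By Proposition 2.3, such an $a$ lies in $\mathcal R_x:=\{a\in\mathcal R_*:\mathcal S(a)=x\}$ exactly when $Z(s)$ is regular for $g$. So we must choose the slack function $s$ continuously along a family of coefficients $g$. The next two results show that each independent violation of (R2) costs at most one degree of connectivity among the admissible slacks, and at least one dimension in a generic family.

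Let $A\subset I\subset T$ be finite. Suppose that $A$ satisfies (R1) for $g$ and that $c\in\operatorname{int}\operatorname{cone}g[A]$. Then

$$Q=\Big\{\lambda\in\mathbb R_+^I:\ \operatorname{supp}\lambda\subset A,\ \sum_t\lambda_tg_t=c\Big\}$$

is a polytope of dimension $|A|-n$. Call $\lambda\in Q$ *degenerate* if $|\operatorname{supp}\lambda|<n$. Let $\rho(g,A)$ be the dimension of the linear span of the degenerate points, and put

$$\Sigma(g,A)=\{s\in\mathbb R_+^I:\ Z(s)\subset A\text{ and }Z(s)\text{ is regular for }g\}.$$

**Lemma 4.1 (Connectivity of the admissible slacks).** *The space $\Sigma(g,A)$ is $(|A|-n-\rho(g,A)-1)$-connected.*

**Proof.** Write $\rho=\rho(g,A)$ and fix $0\le i\le|A|-n-\rho$.

*Step 1: multipliers with regular support.* Let $\mathcal L$ be the family of nonempty unions of supports of degenerate points. Let $G$ be the set of $\lambda\in Q$ with regular support, that is, whose support contains no member of $\mathcal L$. We show that every map $\mathbb S^{i-1}\to G$ extends to $\mathbb D^i$.

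For each $E\in\mathcal L$, choose a convex combination $w^E$ of degenerate points with support exactly $E$. By (R1), the cone $\mathbb R_+Q$ consists of all $\lambda\ge0$ supported in $A$ with $\sum\lambda_tg_t\in\mathbb Rc$. Hence

$$R_E(\lambda)=\lambda-\Big(\min_{t\in E}\frac{\lambda_t}{w^E_t}\Big)w^E$$

maps this cone continuously into itself. It does not enlarge supports, and the support of $R_E(\lambda)$ does not contain $E$. Apply all the $R_E$ successively, in a fixed order of nonincreasing $|E|$, and call the composite $R$. Then $R$ fixes $G$ pointwise and takes values in $\mathbb R_+G\cup\{0\}$. After normalization it gives a retraction $Q\setminus D\to G$, where $D=\{\lambda\in Q:R(\lambda)=0\}$ is closed.

For a given $\lambda$, the sets $E$ at which a positive multiple of $w^E$ is subtracted form a chain. Indeed, suppose this happens at $E$ and later at $E'$. When $E$ is treated, the current support contains $E\cup E'$. If $E'\not\subset E$, then $E\cup E'\in\mathcal L$ was treated before $E$, so the support cannot contain it.

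The vectors $w^E$ along a chain are linearly independent, so a chain has at most $\rho$ members. Thus $D$ lies in finitely many simplices of dimension at most $\rho-1$, and is empty if $\rho=0$. These simplices have codimension greater than $i$ in $\operatorname{aff}Q$.

Now extend a map $\mathbb S^{i-1}\to G$ to a map $\mathbb D^i\to Q$. Push it slightly into the relative interior of $Q$, and then off $D$ by Lemma 2.4. For small changes, the boundary map moves by a homotopy in $Q\setminus D$. Composing with the retraction proves the claim.

*Step 2: from multipliers to slacks.* Let $s:\mathbb S^{i-1}\to\Sigma(g,A)$. If $E\subset I$ is contained in no set $Z(s(\theta))$, then $\max_{t\in E}s_t$ is bounded away from zero on the sphere. So, for small $\varepsilon>0$, each set $\{t:s_t(\theta)\le\varepsilon\}$ is contained in some $Z(s(\theta'))$. It also contains $Z(s(\theta))$, and is therefore a regular subset of $A$.

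Each $Z(s(\theta))$ supports a point of $Q$. A partition of unity gives $\lambda:\mathbb S^{i-1}\to Q$ with $\operatorname{supp}\lambda(\theta)\subset\{t:s_t(\theta)<\varepsilon\}$. This map takes values in $G$, so it extends to $\lambda:\mathbb D^i\to G$ by Step 1.

Since $Q$ has finitely many vertices, there is $\eta>0$ such that $\{t:\lambda_t\ge\eta\}$ contains the support of a vertex for every $\lambda\in Q$. Hence $\tilde s_t=(\eta-\lambda_t)^+$ defines a map $\mathbb D^i\to\Sigma(g,A)$. On the sphere,

$$Z(s)\subset Z\big((s-\varepsilon)^+\big)\supset Z(\tilde s).$$

The zero set of a strict convex combination of two nonnegative functions is the intersection of their zero sets. So the linear homotopies from $s$ to $(s-\varepsilon)^+$, and from there to $\tilde s$, stay in $\Sigma(g,A)$. $\square$

**Proposition 4.2 (Selection of regular active sets).** *Let $K$ be a compact semialgebraic set of dimension at most $k$, and $L\subset K$ a closed semialgebraic subset. Let $I\subset T$ be finite, let $O_t$ ($t\in I$) be relatively open semialgebraic subsets of $K$, and put*

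$$I(\xi)=\{t:\xi\in O_t\},\qquad \bar I(\xi)=\{t:\xi\in\operatorname{cl}O_t\}.$$

*Let $x\ne0$, and suppose that $g:K\to H_x$ and $s^0:L\to\mathbb R^I_+$ satisfy:*

*(a) $|I(\xi)|\ge n+k$ and $c\in\operatorname{int}\operatorname{cone}g(\xi)[I(\xi)]$ for $\xi\in K$;*

*(b) for $\xi\in K$, the set $\bar I(\xi)$ satisfies (R1) and $\bar I(\xi)\cap T_0$ satisfies (R2), both for $g(\xi)$;*

*(c) $s^0(\xi)\in\Sigma(g(\xi),I(\xi))$ for $\xi\in L$.*

*Then there are maps $\tilde g:K\to H_x$, arbitrarily close to $g$, and $\tilde s:K\to\mathcal C(T,\mathbb R_+)$ such that $\tilde g+\tilde s\hat x$ takes values in $\mathcal R_x$, and $Z(\tilde s(\xi))\supset Z(s^0(\xi))$ for $\xi\in L$.*

**Proof.** The hypotheses survive uniformly small changes of $g$. For (a) this follows from (F2), compactness and the openness of the $O_t$. For (b) and (c) it follows from Lemma 2.2.

Consider the affine space of families $(g_t)_{t\in I}$ with $g_t'x=b_t$. Let $Y_j$ be the set of those families for which there are linearly independent $\lambda^1,\dots,\lambda^j\in\mathbb R^I$ with

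$$|\operatorname{supp}\lambda^l|\le n-1,\qquad \operatorname{supp}\lambda^l\not\subset T_0,\qquad \sum_t\lambda^l_tg_t=c\qquad(1\le l\le j).$$

Each $\lambda^l$ satisfies $\sum\lambda^l_tb_t=c'x$, which is a nontrivial equation on its support. So each ranges over a set of dimension at most $n-2$. For fixed independent $\lambda^1,\dots,\lambda^j$, the components of the $g_t$ in $x^\perp$ must satisfy $j(n-1)$ independent linear equations. Therefore

$$\operatorname{codim}Y_j\ge j(n-1)-j(n-2)=j .$$

By Lemma 2.4, choose $\tilde g$ near $g$ such that $\tilde g|_I$ is polynomial and the preimage of $Y_j$ has dimension at most $k-j$, for $1\le j\le k+1$. By (b), no degenerate point is supported in $T_0$. Hence

$$\{\xi:\rho(\tilde g(\xi),I(\xi))\ge j\}\ \text{ lies in a semialgebraic set of dimension at most }k-j.\tag{4}$$

For $J\subset I$, the set of $\xi$ such that $J\subset I(\xi)$ and $J$ is regular for $\tilde g(\xi)$ is open and semialgebraic. Triangulate $K$ semialgebraically, compatibly with $L$ and with all these sets. On each open simplex $\sigma$, the space $\Sigma(\tilde g(\xi),I(\xi))$ is then a constant set $\Sigma_\sigma$. By openness, $\Sigma_{\sigma'}\subset\Sigma_\sigma$ for every face $\sigma'$ of $\sigma$.

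If $\dim\sigma=i$, then (4) gives a point of $\sigma$ where $\rho\le k-i$. By (a) and Lemma 4.1, $\Sigma_\sigma$ is $(i-1)$-connected. We can therefore extend $s^0$ over $K$ by induction on the dimension of the simplices, mapping each $\operatorname{cl}\sigma$ into $\Sigma_\sigma$.

The zero set $Z\subset K\times I$ of this extension is closed in $K\times T$ and has regular sections for $\tilde g$. Take $Z^*$ from Lemma 2.2. By Urysohn's lemma, choose $\tilde s\ge0$ on $K\times T$, vanishing on $Z$ and positive outside $Z^*$. $\square$

**Proposition 4.3 (Problems with a prescribed solution).** *For each $x\in X$, the space $\mathcal R_x$ is $(m-n-1)$-connected.*

**Proof.** Let $0\le k\le m-n$. Consider a map $\mathbb S^{k-1}\to\mathcal R_x$, written as $g(\theta)+s(\theta)\hat x$ according to (3).

*Step 1: preparing $n+k$ constraints.* By Lemma 2.2, there is $\varepsilon>0$ such that $\{t:s_t(\theta)\le3\varepsilon\}$ is regular for $g(\theta)$, for all $\theta$. Separation and a partition of unity give $w:\mathbb S^{k-1}\to\mathbb R^n$ with $g_t(\theta)'w(\theta)>0$ whenever $s_t(\theta)\le3\varepsilon$. By (R3), $c'w(\theta)>0$.

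Choose $J\subset T\setminus T_0$ with $|J|=n+k$, together with $\mu\in(0,\infty)^J$ and $g^1\in H_x$, as follows.

- If $c'x\neq0$, take $J$ inside the set where $b$ has the sign of $c'x$. Take $\mu$ with $\sum\mu_tb_t=c'x$, and put $g^1_t=b_tc/(c'x)$.
- If $c'x=0$, then $b$ changes sign. Take $J$ meeting both $T_+$ and $T_-$, take $\mu$ small with $\sum\mu_tb_t=0$, and put $g^1_t=b_t\hat x+c/\sum_{i\in J}\mu_i$.

In both cases $\sum_{t\in J}\mu_tg^1_t=c$. For $t\in J$, the vector $g^1_t$ has positive scalar product with $c$ and with every $w(\theta)$.

Move $g_t(\theta)$ linearly towards $g_t^1$ by the fraction $\chi(s_t(\theta))$, where $\chi:\mathbb R_+\to[0,1]$ is continuous, vanishes on $[0,2\varepsilon]$ and equals $1$ on $[3\varepsilon,\infty)$. This is a homotopy in $\mathcal R_x$. After it, the sets $\{t:s_t(\theta)\le2\varepsilon\}$ are still regular, and

$$g_t(\theta)'w(\theta)>0\quad\text{if }t\in J\text{ or }s_t(\theta)\le2\varepsilon.\tag{5}$$

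By compactness, there is a finite $I\supset J$ with $c\in\operatorname{int}\operatorname{cone}\{g_t(\theta):t\in I,\ s_t(\theta)<\varepsilon\}$ for all $\theta$. By (F2) and a partition of unity, there is $\lambda:\mathbb S^{k-1}\to\mathbb R^I_+$ with

$$\sum_{t\in I}\lambda_t(\theta)g_t(\theta)=c,\qquad J\subset\operatorname{supp}\lambda(\theta)\subset J\cup\{t:s_t(\theta)<\varepsilon\}.$$

*Step 2: extending the coefficients.* Write the points of $\mathbb D^k$ as $\xi=(1-\tau/2)\theta$, with $0\le\tau\le2$. By Tietze's theorem, choose $\omega:\mathbb S^{k-1}\times[0,2]\times T\to[0,1]$ such that:

- $\omega=0$ at $\tau=0$, and $\omega=1$ at $\tau=2$;
- for $t\in J$, $\omega_t$ is given by (2) when $\tau\le1$, and equals $1$ when $\tau\ge1$;
- for $t\in I\setminus J$, $\omega_t=0$ when $\tau\le1$.

Set $g(\xi)=(1-\omega)g(\theta)+\omega g^1$. Extend $\mu$ by zero to $I$, and set $\lambda(\xi)=(1-\tau)\lambda(\theta)+\tau\mu$ for $\tau\le1$ and $\lambda(\xi)=\mu$ for $\tau\ge1$. For $k=0$, simply take $g^1$ and $\mu$. Then

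$$\sum_{t\in I}\lambda_t(\xi)g_t(\xi)=c,\qquad\lambda_t(\xi)>0\quad(t\in J).\tag{6}$$

Put $O_t=\mathbb D^k$ for $t\in J$. For $t\in I\setminus J$, choose an open semialgebraic subset $O_t^0$ of the sphere between $\{s_t\le\varepsilon\}$ and $\{s_t<2\varepsilon\}$, and put $O_t=\{\xi:\theta\in O_t^0,\ \tau<1\}$. Then $\operatorname{supp}\lambda(\xi)\subset I(\xi)$.

For $t\in\bar I(\xi)\setminus J$ we have $g_t(\xi)=g_t(\theta)$ and $s_t(\theta)\le2\varepsilon$. Together with (5), the choice of $g^1$ and $J\cap T_0=\emptyset$, this gives hypothesis (b) of Proposition 4.2. Hypothesis (c) holds with $L=\mathbb S^{k-1}$ and $s^0=(s-\varepsilon)^+|_I$.

The sum in (6) restricted to $J$ never vanishes, by (R1). So Lemma 3.1 makes $g(\xi)[J]$ span $\mathbb R^n$, by an arbitrarily small change within $H_x$ that preserves (6), (b) and (c). The weights on $J$ are positive, so (a) now holds as well.

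*Step 3: matching the boundary values.* Proposition 4.2 gives a map $\tilde g+\tilde s\hat x:\mathbb D^k\to\mathcal R_x$. On the sphere, take $\tilde g$ so close to the map $g$ obtained in Step 1 that the sets

$$Z(s),\qquad \{s\le\varepsilon\},\qquad I\cap\{s\le\varepsilon\}$$

remain regular along the segment from $g$ to $\tilde g$. This is possible by Lemma 2.2. The successive linear homotopies

$$(g,s)\ \longrightarrow\ (\tilde g,s)\ \longrightarrow\ (\tilde g,(s-\varepsilon)^+)\ \longrightarrow\ (\tilde g,\tilde s)$$

then stay in $\mathcal R_x$. For the last one, the intermediate zero sets lie between $I\cap\{s\le\varepsilon\}$ and $\{s\le\varepsilon\}$. Thus the original map is homotopic to one that extends over the disc. $\square$

**Theorem 4.4 (Connectivity of stable uniqueness).** *The solution map $\mathcal S:\mathcal R_*\to X$ and the inclusion $\mathcal R_*\subset\mathcal B_*$ are $(m-n)$-connected. In particular, if $\max b\ne0$, the inclusion $\operatorname{int}\mathcal U_{\mathcal S}\subset\operatorname{int}\operatorname{dom}\mathcal S$ is $(m-n)$-connected.*

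**Proof.** We may assume $m\ge n$. Let $a:\mathbb D^i\to\mathcal R_*$, and let $x(\xi,\tau)$ be a homotopy in $X$ starting at $\mathcal S\circ a$. Put

$$a_t(\xi,\tau)=a_t(\xi)+\big[a_t(\xi)'\big(x(\xi,0)-x(\xi,\tau)\big)\big]\,\hat x(\xi,\tau).$$

The slacks of $a(\xi,\tau)$ at $x(\xi,\tau)$ do not depend on $\tau$. By Lemma 2.2, the active sets remain regular for small $\tau$, uniformly in $\xi$. So $\mathcal S$ is a microfibration, and the first assertion follows from Proposition 4.3 and (F5).

For $a\in\mathcal R_*$, the segment from $\mathcal S(a)$ to $\mathbf y(a)$ lies in $X$, because either $X$ is convex or the origin is infeasible. Thus

$$\mathcal S\simeq\mathbf y|_{\mathcal R_*}.\tag{7}$$

If $m=\infty$ or $|T|>m$, then $\mathbf y$ is $(m-n+1)$-connected by Proposition 3.2. By (7), the inclusion is then $(m-n)$-connected.

There remains the case $|T|=m<\infty$, in which $b$ has one strict sign. Put $k=m-n$. Since $X$ is convex, both spaces are $(k-1)$-connected, and only surjectivity on $\pi_k$ is needed.

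By Proposition 3.3, any map $\mathbb S^k\to\mathcal B_*$ is homotopic to a map $g$ into $\mathcal V$. We have $\mathcal V\subset H_x$ for $x=\pm\hat c$, with the sign of $b$, and $g_t'c>0$ for all $t$. Apply Proposition 4.2 with $K=\mathbb S^k$, $L=\emptyset$, $I=T$ and $O_t=K$. A close enough $\tilde g$ is homotopic to $g$ in $\mathcal B_*$, and $\tilde g+\tau\tilde s\hat x$ lies in $\mathcal R_*$ for $0<\tau\le1$.

So every map $\mathbb S^k\to\mathcal B_*$ is freely homotopic to a map into $\mathcal R_*$. This settles $k=0$. For $k\ge1$, both spaces are path connected and $\pi_k(\mathcal B_*)$ is cyclic. A change of base point sends generators to generators, so the image of $\pi_k(\mathcal R_*)$ contains a generator. $\square$

**Corollary 4.5 (Removal of non-uniqueness).** *Let $\max b\neq0$. Let $K$ be a finite CW complex of dimension at most $m-n$, and $L$ a subcomplex. Every family $a:K\to\operatorname{int}\operatorname{dom}\mathcal S$ with $a(L)\subset\operatorname{int}\mathcal U_{\mathcal S}$ can be deformed within $\operatorname{int}\operatorname{dom}\mathcal S$, without change on $L$, into a family in $\operatorname{int}\mathcal U_{\mathcal S}$. The solution of the new family is unique and continuous on $K$.*

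**Proof.** Apply the compression lemma [10, Lemma 4.6], Theorem 4.4 and Proposition 2.3(B). $\square$

**Corollary 4.6 (Homotopy type for $m=\infty$).** *Let $m=\infty$, as is the case when $T$ has no isolated points.*

*(i) If $b$ changes sign, then $\mathcal S:\operatorname{int}\mathcal U_{\mathcal S}\to\mathbb R^n\setminus\{0\}$ is a homotopy equivalence.*

*(ii) If $b\ge0$ or $\max b<0$, then $\operatorname{int}\mathcal U_{\mathcal S}$ is contractible.*

*(iii) If $\max b=0$ and $z=|T_0|$, then $\mathcal R$ is homotopy equivalent to a point for $z<n$, to the disjoint union of a point and $V_{n-1}(\mathbb R^{z-1})$ for $n\le z<\infty$, and to two points for $z=\infty$.*

**Proof.** Combine Theorem 4.4, Proposition 2.3 and Corollary 3.4. $\square$

## 5 Obstructions and exactness

If one of $T_+$, $T_-$ is finite and nonempty, there is an obstruction that no number of other constraints can remove.

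**Theorem 5.1 (Characterization of homotopy equivalence).** *The map $\mathcal S:\mathcal R_*\to X$ is a homotopy equivalence if and only if $m=\infty$. For infinite $T$, the same holds for the inclusion $\mathcal R_*\subset\mathcal B_*$.*

**Proof.** The second assertion follows from the first, by (7) and Proposition 3.2. Sufficiency is Theorem 4.4.

Suppose that $m<\infty$ and that $\mathcal S$ is a homotopy equivalence. Let $E\in\{T_+,T_-\}$ have $m$ elements, let $\epsilon=\pm1$ be the sign of $b$ on $E$, and put $k=(n-1)(m+1)$. We first observe that, for $a\in\mathcal R_*$,

$$\epsilon\,c'\mathcal S(a)>0\quad\Longrightarrow\quad \operatorname{pr}a_t\ne0\ \text{ for some }t\in E.\tag{8}$$

Indeed, by (R3), $c'\mathcal S(a)$ is a nonnegative combination of the $b_t$ with $t$ active. So some $t\in E$ is active. If $a_t=\gamma c$, then $\gamma\,c'\mathcal S(a)=b_t$ forces $\gamma>0$, contrary to (R2).

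The orthogonal involution $u\mapsto u-2\operatorname{pr}u$ fixes $c$. It acts on $X$ and, coefficientwise, on $\mathcal R_*$, and $\mathcal S$ is equivariant. Give $\mathbb S^k$ the antipodal action and the cell structure with two opposite cells in each dimension. The constant map $\mathbb S^k\to\{\epsilon c\}\subset X$ is equivariant.

In the mapping cylinder of $\mathcal S$, all homotopy groups relative to $\mathcal R_*$ vanish. So this constant map can be compressed into $\mathcal R_*$ equivariantly, by treating one cell in each dimension and its opposite by symmetry. We obtain an equivariant map $f:\mathbb S^k\to\mathcal R_*$ and an equivariant homotopy $h:\mathbb S^k\times[0,1]\to X$ from $\epsilon c$ to $\mathcal S\circ f$.

The map

$$\Phi(\theta,\tau)=\big(\operatorname{pr}h(\theta,\tau),\ (\operatorname{pr}f_t(\theta))_{t\in E}\big)\in(c^\perp)^{m+1}\cong\mathbb R^k$$

is odd in $\theta$. At its zeros, the even function $\epsilon c'h$ does not vanish, since $h\ne0$. This function is positive at the zeros with $\tau=0$ and, by (8), negative at those with $\tau=1$. By compactness, these properties persist under small changes of $\Phi$.

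Replace $\Phi$ by a nearby smooth odd map having $0$ as a regular value, also on the boundary. Modulo the antipodal map, its zeros with $\epsilon c'h>0$ form a compact one-dimensional manifold. The boundary of this manifold consists exactly of the antipodal pairs of zeros with $\tau=0$. Their number is odd, by the parity form of the Borsuk–Ulam theorem (see [13, Section 2.2]). This is impossible. $\square$

**Example 5.2.** Let $n=2$, $c=(0,1)$ and $T=\{0\}\cup[1,2]$, with $b_0=1$ and $b=0$ elsewhere. Then $\operatorname{int}\operatorname{dom}\mathcal S$ is contractible by Proposition 3.2. By (8), the first coordinate of $a_0$ never vanishes on $\operatorname{int}\mathcal U_{\mathcal S}$. Both signs occur: take $a_0=(\pm1,1)$ and $a_t=(\mp1,1)$ for $t\in[1,2]$. So $\operatorname{int}\mathcal U_{\mathcal S}$ is disconnected.

**Theorem 5.3 (Exactness in linear programming).** *Let $n\le m=|T|<\infty$, so that $b$ has one strict sign, and put $N=m-n$.*

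*(i) The set $\operatorname{int}\mathcal U_{\mathcal S}$ is $(N-1)$-connected but not $N$-connected.*

*(ii) If $n\ge3$ and $N\ge1$, then $H_N(\operatorname{int}\mathcal U_{\mathcal S};\mathbb Z)$ maps onto $\mathbb Z^2$, and the inclusion into $\operatorname{int}\operatorname{dom}\mathcal S$ is not $(N+1)$-connected.*

**Proof.** (i) This follows from Theorem 4.4 and Proposition 3.3.

(ii) Put $d=n-1$ and $T=\{1,\dots,m\}$. Call $J\subset T$ *good* for $p\in(c^\perp)^T$ if $0\in\operatorname{conv}p[J]$ and $0\notin\operatorname{conv}p[J']$ for every $J'\subset J$ with $|J'|\le d$. In that case $0$ is interior to $\operatorname{conv}p[J]$ in $c^\perp$. Let

$$\mathcal G=\{(p,s)\in(c^\perp)^T\times\mathbb R^T_+:\ Z(s)\text{ is good for }p\}.$$

Send $a\in\operatorname{int}\mathcal U_{\mathcal S}$ to $p=\operatorname{pr}a$ together with its slack vector $s$ at $\mathcal S(a)$. This pair lies in $\mathcal G$. Indeed, a convex combination of active vectors that is parallel to $c$ is a positive multiple of $c$, because $b$ and $c'\mathcal S(a)$ have the same sign. The resulting map has the section $(p,s)\mapsto p+|b|c+s\hat x$, where $x=\pm\hat c$ with the sign of $b$. So it suffices to map $H_N(\mathcal G)$ onto $\mathbb Z^2$.

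*A sphere in $\mathcal G$.* Identify $\mathbb S^N$ with $\{u\in\mathbb R^{N+2}:\max u=1,\ \min u=-1\}$. Let $e_1,\dots,e_d$ be a basis of $c^\perp$. Define $\phi:\mathbb S^N\to\mathcal G$ by

$$p_t(u)=u_te_1-(e_2+\dots+e_d),\qquad s_t(u)=1-|u_t|\qquad(t\le N+2),$$

$$p_{N+1+i}(u)=e_i,\qquad s_{N+1+i}(u)=0\qquad(2\le i\le d).$$

The values of $p$ on $Z(s)$ are the $d+1$ vertices of a simplex with $0$ in its interior. So $Z(s)$ is good.

*A map that detects it.* Let $W$ be the open set of those $p$ for which $T$ is good. On $W$, the family of good sets is locally constant. Let $O$ be the component of $W$ containing $p(1,\dots,1,-1)$. For $p\in O$, the good sets are those that contain $\{N+2,\dots,m\}$ and meet $\{1,\dots,N+1\}$. The possible slacks over $O$ therefore form the cone

$$\Gamma=\{s\in\mathbb R_+^{N+1}:\min s=0\}\cong\mathbb R^N.$$

Define $\kappa:\mathcal G\to\Gamma\cup\{\infty\}\cong\mathbb S^N$ by

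$$\kappa(p,s)=\frac{s}{d(p,\operatorname{bd}O)}\ \text{ if }p\in O,\qquad \kappa(p,s)=\infty\ \text{ otherwise.}$$

If $p\in\operatorname{bd}O$, then $T$ is not good for $p$, so $s\ne0$. Hence $\kappa$ is continuous.

On $O$, the determinant of $p_t,p_{N+3},\dots,p_m$ has constant nonzero sign for each $t\le N+2$. At $p(u)$ this determinant equals $u_t$. So $p(u)\in O$ implies $u_1,\dots,u_{N+1}>0>u_{N+2}$. Conversely, such a $u$ is joined to $(1,\dots,1,-1)$ by a segment along which $T$ is good.

On this part of the sphere, $s$ is a coordinate in $\Gamma$, and $\kappa\circ\phi$ multiplies it by a positive continuous function. Thus $0$ has exactly one preimage, of local degree $\pm1$, and $\deg(\kappa\circ\phi)=\pm1$.

*A second sphere.* Let $\beta:\mathcal G\to\mathcal G$ exchange the indices $1$ and $m$. Since $d\ge2$, every good set for $p(u)$ contains $m$, because $p_m(u)$ is the only vector with positive last coordinate. Along $\beta\circ\phi$, every good set therefore contains $1$. This fails on $O$, since $N\ge1$. So $\kappa\circ\beta\circ\phi$ is constant.

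Consequently, the maps $\kappa$ and $\kappa\circ\beta$ send the classes of $\phi$ and $\beta\circ\phi$ to $(\pm1,0)$ and $(0,\pm1)$ in $\mathbb Z^2$. On the other hand, $H_N(\operatorname{int}\operatorname{dom}\mathcal S)$ is cyclic by Proposition 3.3. The inclusion is thus not an isomorphism on $H_N$, and so it is not $(N+1)$-connected. $\square$

**Remark.** We do not claim that $m-n$ is the exact connectivity for every other sign pattern of $b$. For $\max b=0$, our results describe $\mathcal R$, not the possibly larger set $\operatorname{int}\mathcal U_{\mathcal S}$.

## 6 Fixed vs. variable right-hand side

Now let the pair $(a,b)$ range over $\Theta\times\mathcal C(T,\mathbb R)$, with $c$ fixed. Denote by $\widetilde{\mathcal B}$ and $\widetilde{\mathcal U}$ the interiors, in this larger space, of the sets of solvable and of uniquely solvable problems.

**Proposition 6.1 (Reduction to $b\equiv-1$).** *The pair $(\widetilde{\mathcal B},\widetilde{\mathcal U})$ is homotopy equivalent to the pair $(\operatorname{int}\operatorname{dom}\mathcal S,\operatorname{int}\mathcal U_{\mathcal S})$ for the fixed right-hand side $b\equiv-1$.*

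**Proof.** Every member of $\widetilde{\mathcal B}$ satisfies SC, since it remains feasible when a small positive constant is added to $b$. Let $\Omega$ be the open set of triples $(a,b,y)$ such that $y$ is a Slater point of $(a,b)$. The projection of $\Omega$ onto the pairs satisfying SC is open, has convex fibers, and has a continuous section by a partition of unity. So taking preimages commutes with taking interiors and preserves the homotopy type of pairs.

Put $r_t=a_t'y-b_t$. The map $(a,b,y)\mapsto(a/r,r,y)$ is a homeomorphism of $\Omega$ onto $\Theta\times\mathcal C(T,(0,\infty))\times\mathbb R^n$. The constraints become $(a_t/r_t)'(x-y)\ge-1$, so solvability and uniqueness depend only on $a/r$. The other two factors are convex. $\square$

Thus, when $b$ may vary, $\widetilde{\mathcal U}$ is contractible for every infinite $T$, and Theorem 5.3 applies to it for every finite $T$ with $|T|\ge n$. For infinite index sets, the sphere in Corollary 4.6(i), the additional components in Corollary 4.6(iii) and the obstruction of Theorem 5.1 all come from keeping the right-hand side fixed.
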